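# How sparse can a tractable ATSP relaxation be without losing strength?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme solutions of the Held-Karp relaxation of the metric Asymmetric Traveling Salesman Problem (ATSP) have fewer than $3n$ non-zero variables. Nguyen gave an LP that needs only $2n-2$, at the price of a constant factor in the bound. We show that a tractable relaxation cannot lower either leading constant without giving up strength.

For every $\varepsilon>0$ there is a $\delta>0$ with the following property. Suppose that a convex relaxation contains all Hamiltonian cycles. Suppose also that, for every metric, its value is at least $1/(1+\delta)$ times the Held-Karp bound and it has an optimal solution with at most $(3-\varepsilon)n$ non-zero variables. Then it is NP-hard to solve, and its linear and semidefinite extended formulations have size $2^{\Omega(n)}$. The same holds with Nguyen's bound and $(2-\varepsilon)n$ variables. The constants 3 and 2 and the order of the exponent are best possible.

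**Key words:** ATSP, LP relaxation, sparse solutions, extended formulations

## 1 Introduction

In the metric ATSP we look for a cheapest Hamiltonian cycle in a complete digraph whose arc costs obey the triangle inequality. A Hamiltonian cycle has $n$ arcs, while a solution of a relaxation usually has more. Nguyen [11] proposed the number of non-zero variables as a measure of how simple a relaxation is, and showed that some strength can be traded for simplicity. We prove that such a trade is unavoidable.

**Notation.** Let $V$ be a set of $n$ nodes with a root $r$, and let $E$ be the arc set of the complete digraph on $V$. For $x\in\mathbb R^E$ and $S\subseteq V$, we write $\mathrm{in}_x(S)$ and $\mathrm{out}_x(S)$ for the total value of the arcs entering and leaving $S$. The set of arcs inside $S$ is $E(S)$. A *metric* is a positive vector $c\in\mathbb R^E$ satisfying the triangle inequality. Hamiltonian cycles are identified with their incidence vectors.

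**The two LPs.** The Held-Karp bound $\mathrm{HK}(c)$ [10] is the minimum of $c\cdot x$ over $x\ge0$ subject to

$$\mathrm{in}_x(S)\ge1\quad(\emptyset\ne S\subseteq V-r),\qquad \mathrm{in}_x(v)=\mathrm{out}_x(v)\quad(v\in V).\tag{1}$$

For a parameter $\lambda$, put

$$f_x(S)=\mathrm{in}_x(S)+\lambda\big(\mathrm{in}_x(S)-\mathrm{out}_x(S)\big).$$

For $\lambda>0$, Nguyen's bound $\mathrm N_\lambda(c)$ is the minimum of $c\cdot x$ over $x\ge0$ subject to

$$f_x(S)\ge1\quad(\emptyset\ne S\subseteq V-r),\qquad \mathrm{in}_x(r)=\mathrm{out}_x(r)=1.\tag{2}$$

For $\lambda=1$, Nguyen proves that extreme solutions of (2) have at most $2n-2$ non-zero variables and that $\mathrm{HK}(c)\le24\,\mathrm N_1(c)$. He notes that the arguments extend to other $\lambda$, with other constants in place of 24.

Two questions follow. Could a different relaxation be as sparse as (2) while losing almost nothing against (1)? And could further constraints or auxiliary variables make (2) sparser still?

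**Our results.** We answer both questions in a general model. A *relaxation* is a closed convex set $P\subseteq\mathbb R_+^E$ containing all Hamiltonian cycles. Its value is $P(c)=\min_{x\in P}c\cdot x$.

We call $P$ *$s$-sparse* if every metric has an optimal solution in $P$ with at most $s$ non-zero variables. This holds in particular if no extreme point of $P$ has more than $s$.

The *size* of $P$ is the least $N$ such that $P$ is an affine image of the solution set of an $N\times N$ linear matrix inequality. An LP with $N$ inequalities, and any number of equations and auxiliary variables, has size at most $N$.

For every $\varepsilon>0$ and rational $\lambda>0$ we find a $\delta>0$ such that the following relaxations are NP-hard to solve and have size $2^{\Omega(n)}$:

- the $(3-\varepsilon)n$-sparse ones with $P(c)\ge \mathrm{HK}(c)/(1+\delta)$ for all metrics (Theorem 1);
- the $(2-\varepsilon)n$-sparse ones with $P(c)\ge \mathrm N_\lambda(c)/(1+\delta)$ for all metrics (Theorem 2).

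Thus no tractable relaxation improves Nguyen's factor 24 to $1+o(1)$, even with $2.99n$ non-zero variables. No tractable strengthening of his LP, by cutting planes, lift-and-project or semidefinite constraints, gets down to $1.99n$.

Our $\delta$ is small and we do not optimize it. We make no claim about relaxations that lose a larger factor.

**Related Work.** Vempala and Yannakakis [17] bounded the support of Held-Karp extreme solutions by $3n-2$, and Goemans [8] improved this to $3n-4$. Pritchard [13] constructs complicated extreme points for the symmetric problem. These results concern one fixed LP. We know of no earlier sparsity lower bound that covers all tractable relaxations of a given strength.

The integrality gap of (1) is at least 2 [4] and is now known to be constant [16]. Exact formulations of the TSP polytope are exponentially large [6, 15]. Pelleriti and Pokutta [12] recently proved this for formulations within a factor 1.0088 of the optimal metric tour. Those bounds require closeness to the *integer* optimum. Our relaxations need only match a polynomial-size LP, and their solutions may be fractional.

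Our size bound uses a matrix rank bound from the preprint [12]. The NP-hardness does not depend on it. The chains in Section 3 adapt the textbook reduction from satisfiability to directed Hamiltonicity; see [2] for a polyhedral result of the same kind. Our main gadget is made of three pyramidal paths [7]. Decoding an assignment from short lists is standard in PCP reductions.

## 2 A sparser relaxation must be weaker or intractable

In this section we derive the main results from a reduction, which is proved in Section 3.

**Theorem 1.** *For every $0<\varepsilon<1$ there are $\delta,\kappa>0$ with the following property. Call a relaxation $P$ on $n$ nodes admissible if it is $(3-\varepsilon)n$-sparse and $\mathrm{HK}(c)\le(1+\delta)P(c)$ for all metrics $c$.*

*(i) If $P_n$ is admissible for every large $n$, then computing $P_n(c)$ from a metric $c$ is NP-hard.*

*(ii) For large $n$, every admissible relaxation has size at least $2^{\kappa n}$.*

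**Theorem 2.** *Fix a rational $\lambda>0$. Theorem 1 remains true with $\mathrm N_\lambda$ in place of $\mathrm{HK}$ and $(2-\varepsilon)n$ in place of $(3-\varepsilon)n$. The constants then also depend on $\lambda$.*

We prove both theorems together.

- In the *Held-Karp case*, let $k=3$, $\lambda=0$ and $\mathrm{LP}=\mathrm{HK}$. Let $Q$ be the feasible region of (1).
- In *Nguyen's case*, let $k=2$ and $\mathrm{LP}=\mathrm N_\lambda$. Let $Q$ be the feasible region of (2) with the root equations weakened to $\mathrm{in}_x(r)=\mathrm{out}_x(r)$.

All constants below may depend on $\lambda$.

A *constraint system* consists of variables over a finite alphabet $\Sigma$ and a list of $m$ *scopes*, which are either all pairs or all triples of variables. It has *degree at most $D$* if every variable lies in at most $D$ scopes. Variables in no scope are discarded.

An *instance* $\Phi$ on the system gives each scope $K$ a penalty function
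$$\pi_K:\Sigma^K\to\{0\}\cup[1/|\Sigma|,1].$$
An assignment $\sigma$ *satisfies* $K$ if $\pi_K(\sigma|_K)=0$. The *value* of $\Phi$ is the largest fraction of scopes satisfied by one assignment.

**Lemma 1 (Reduction).** *For every $0<\varepsilon<1$ there is a $\gamma>0$ such that, for all $\Sigma$ and $D$, there are a positive integer $C$ and $0<\delta<1$ with the following property.*

*Take a constraint system over $\Sigma$ with $m$ scopes and degree at most $D$, and let $Cm\le n\le2Cm$. Then there are a number $B\ge n$, a Hamiltonian cycle $H_\sigma$ for each assignment $\sigma$, and a metric $c_\Phi$ for each instance $\Phi$, all on the same $n$ nodes, such that:*

*(a) $c_\Phi\cdot H_\sigma=B+\sum_K\pi_K(\sigma|_K)$ for all $\Phi$ and $\sigma$;*

*(b) if $\Phi$ has value at most $\gamma$, then every $y\in Q$ with at most $(k-\varepsilon)n$ non-zero variables has $c_\Phi\cdot y>(1+\delta)^2B$.*

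*For rational penalties, $B$ and $c_\Phi$ are computable in polynomial time.*

We use two known results. The first is the PCP theorem with parallel repetition, applied to bounded-occurrence formulas.

**Lemma 2 ([1, 5, 14]).** *For every $\gamma>0$ there are $\Sigma$ and $D$ for which the following is NP-hard. Given an instance with pairs as scopes, penalties in $\{0,1\}$ and degree at most $D$, distinguish value $1$ from value at most $\gamma$.*

A finite indexed family of binary strings is *$d$-wise uniform* if a uniformly random member is uniformly distributed on every set of at most $d$ coordinates. We write $d_H$ for Hamming distance. The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $X_\xi,Y_\sigma$ such that its entries are $\operatorname{tr}(X_\xi Y_\sigma)$.

**Lemma 3 (Pelleriti and Pokutta [12, Example 1.2 and Corollary 3.6]).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $(u_\xi)$ and $(v_\sigma)$ be $2d$-wise uniform families in $\{0,1\}^\ell$, where $d\ge1$, and let $0<\eta\le1$. If the matrix with entries $d_H(u_\xi,v_\sigma)/\ell-\eta$ is nonnegative, then its psd rank $\rho$ satisfies*
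$$c_2\rho^2\ge\eta\exp(c_1d\eta^{3/2}).$$

An admissible relaxation need not lie inside $Q$. The next lemma moves its sparse solutions into $Q$.

**Lemma 4.** *Let $P$ be $s$-sparse, with $\mathrm{LP}(c)\le(1+\delta)P(c)$ for all metrics $c$. Then for every metric $c$ there is a $y\in Q$ with at most $s$ non-zero variables and $c\cdot y\le(1+\delta)P(c)$.*

*Proof.* Let $x\in P$ be optimal for $c$, with support $F$ of size at most $s$. For $\Omega\ge\max_e c_e$, give each arc $e\in F$ length $c_e$ and every other arc length $\Omega$. Let $c'$ be the resulting shortest-path metric. Then $P(c')\le c'\cdot x\le P(c)$, so $\mathrm{LP}(c')\le(1+\delta)P(c)$.

Take an optimal LP solution for $c'$ and reroute the value of each arc along a shortest path. For every set, this preserves $\mathrm{in}-\mathrm{out}$ and does not decrease $\mathrm{in}$. We obtain a vector $y_\Omega\in Q$ of total length at most $(1+\delta)P(c)$.

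Since $c$ is positive, these vectors are bounded. Let $y$ be a limit point as $\Omega\to\infty$. It lies in the closed set $Q$, vanishes outside $F$, and has the required cost. □

To apply Lemma 3 we need a standard random system of linear equations.

**Lemma 5.** *For every $\gamma>0$ there are integers $t,D$ and a $\beta>0$ with the following property. For all large $m$ there are a system of $m$ triples of degree at most $D$, with incidence matrix $A$, and a vector $b\in(\mathbb F_2^t)^m$ such that:*

*(i) any set of at most $\beta m$ rows of $A$ is linearly independent over $\mathbb F_2$;*

*(ii) no assignment $\sigma$ with values in $\mathbb F_2^t$ satisfies more than $\gamma m$ of the equations $A\sigma=b$.*

*Proof.* Let $t=\lceil3/\gamma\rceil$, $D=144t$ and $\nu=\lfloor m/t\rfloor$. Draw $2m$ independent uniform triples from $\nu$ variables.

Let $s\le2\nu/3$ and $u=\lfloor3s/2\rfloor$. The probability that some $s$ of the triples cover at most $u$ variables is at most
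$$\binom{2m}{s}\binom{\nu}{u}\Big(\frac u\nu\Big)^{3s}\le\Big(O(t)\sqrt{s/\nu}\Big)^s.$$
For small $\beta$, the sum over $1\le s\le\beta m$ is $o(1)$. If $s$ triples cover more than $3s/2$ variables, some variable occurs exactly once, so their rows do not sum to zero. Hence (i) holds with probability $1-o(1)$.

Delete every triple containing a variable that lies in more than $D$ triples. A given variable of a given triple lies in at most $6m/\nu\le12t$ other triples in expectation. By Markov's inequality, each triple is deleted with probability at most $1/4$. So with probability at least $1/2$, at least $m$ triples remain. Fix an outcome where this and (i) both hold, and keep $m$ triples.

Finally, choose $b$ uniformly at random. By a union bound over assignments and sets of equations, (ii) fails with probability at most $2^{t\nu}\,2^m\,2^{-t\gamma m}\le2^{-m}$. □

*Proof of Theorems 1 and 2.* Take $\gamma$ from Lemma 1. We apply that lemma twice: with the alphabet and degree of Lemma 2, and with $\Sigma=\mathbb F_2^t$ and the degree of Lemma 5. Let $\delta$ be the smaller of the two resulting constants. For an admissible $P$, Lemmas 4 and 1(b) give

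$$P(c_\Phi)>(1+\delta)B\qquad\text{whenever $\Phi$ has value at most }\gamma.\tag{3}$$

For (i), take an instance $\Phi$ of Lemma 2 and let $n=Cm$. If $\Phi$ has value 1, then $P_n(c_\Phi)\le B$ by Lemma 1(a). By (3), the number $P_n(c_\Phi)$ distinguishes the two cases of Lemma 2.

For (ii), let $m=\lfloor n/C\rfloor$ and take $A,b$ from Lemma 5. For each assignment $\xi$, define an instance $\Phi_\xi$ from the equations $A\sigma=b+A\xi$. The penalty of an equation is the fraction of its $t$ bits that are wrong.

Translating $\sigma$ by $\xi$ shows that every $\Phi_\xi$ has value at most $\gamma$. Since $B\ge m$, (3) shows that the inequality $c_{\Phi_\xi}\cdot x\ge B+\delta m$ is valid for $P$. Its slack at the point $H_\sigma\in P$ is

$$m\left(\frac{d_H(b+A\xi,\;A\sigma)}{tm}-\delta\right).\tag{4}$$

The $t$ bit positions of a uniform assignment are independent. So by Lemma 5(i), both families $(A\sigma)$ and $(b+A\xi)$ are $\lfloor\beta m\rfloor$-wise uniform in $\{0,1\}^{tm}$. By Lemma 3, the nonnegative matrix (4) has psd rank $2^{\Omega(m)}$.

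If $P$ has size $N$, then any matrix of slacks of valid inequalities at points of $P$ has psd rank at most $N+1$. This is the factorization theorem [3, 9, 18]; see also [12, Theorem 2.4]. Hence $N\ge2^{\Omega(n)}$. □

The reduction also limits algorithms that are not based on a convex relaxation.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\varepsilon,\delta$ be as in Theorem 1. No polynomial-time algorithm finds, for every metric, a feasible solution of (1) that has at most $(3-\varepsilon)n$ non-zero variables and costs at most $1+\delta$ times the optimal tour. The same holds for (2) and $(2-\varepsilon)n$, with $\delta$ from Theorem 2.*

*Proof.* In the two cases of Lemma 2, the output on $c_\Phi$ would cost at most $(1+\delta)B$ and more than $(1+\delta)^2B$, respectively. □

**Note.** Both theorems are tight. The LPs (1) and (2) are $3n$-sparse and $2n$-sparse, and they have polynomial size. To see the latter, rewrite $f_x(S)\ge1$ as
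$$\mathrm{in}_x(S)+\lambda\sum_{v\in S}\mathrm{in}_x(v)+\lambda\sum_{v\notin S}\mathrm{out}_x(v)\ge1+\lambda x(E).$$
For the sets $S\subseteq V-r$ containing a fixed node, the left side is a cut capacity in a network whose capacities are linear in $x$. So one flow per node expresses all these constraints.

At the other extreme, the usual dynamic program over subsets gives a formulation of the $n$-sparse ATSP polytope of size $O(n^22^n)$.

## 3 Forcing a cheap solution to be dense

In this section we prove Lemma 1. We first turn a system of linear equations into a digraph in which certain triples of variables create many non-zero arcs when all three are positive. We then choose the system so that, if a cheap solution avoids this for a constant fraction of the triples, it reveals a good assignment.

An *exact cover system* has variables $z_j$, $j\in J$, and a list of nonempty *rows* $R\subseteq J$. Row $R$ stands for the equation $\sum_{j\in R}z_j=1$. Every variable occurs in some row. Some pairwise disjoint rows of size three are marked as *tests*.

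Given such a system and an integer $M\ge5$, we build a digraph $G$ and a family $\mathcal L$ of subsets of $V-r$.

**The common part.** Create a node $w_R$ for each row, and nodes $g_1=r,g_2,\dots,g_{|J|+1}$. Add a directed path from $g_{|J|+1}$ to $r$, with any desired number of inner *padding* nodes.

Suppose that the $j$-th variable occurs in the rows $R_1,\dots,R_d$. Its *chain* has nodes $p_0,q_0,\dots,p_d,q_d$ and the following arcs:

- $p_iq_i$ and $q_ip_i$, for $0\le i\le d$;
- $q_{i-1}w_{R_i}$, $w_{R_i}p_i$ and $p_iq_{i-1}$, for $1\le i\le d$;
- $g_jp_0$, $g_jq_d$, $p_0g_{j+1}$ and $q_dg_{j+1}$.

Put all the pairs $\{p_i,q_i\}$ into $\mathcal L$. Let $e_j$ be the arc $q_0w_{R_1}$. It keeps this name under the changes below.

**The Held-Karp case.** For each test $R$, with variables named $z_1,z_2,z_3$, replace $w_R$ by nodes $w_1,\dots,w_M$. Add all arcs of the forms
$$w_iw_{i+1},\qquad w_iw_{i+2},\qquad w_{i+2}w_i,$$
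and the arc $w_2w_1$. Reattach the arcs of the three chains as follows.

| Chain | Its arc into $w_R$ now enters | Its arc out of $w_R$ now leaves |
|---|---|---|
| $z_1$ | $w_M$ | $w_{M-1}$ |
| $z_2$ | $w_{M-1}$ | $w_M$ |
| $z_3$ | $w_1$ | $w_M$ |

Add the sets $S_i=\{w_1,\dots,w_i\}$, $2\le i\le M$, to $\mathcal L$.

**Nguyen's case.** Start again from the common part. For each test, take the chain of its first variable. Replace the two arcs between $p_0$ and $q_0$ by a path $p_0,u_1,\dots,u_M,q_0$ with arcs in both directions. In $\mathcal L$, replace $\{p_0,q_0\}$ by the pairs of consecutive nodes of this path.

Then split every node $v$ of type $p_i$, $q_i$ or $w_R$ into $v'$ and $v''$, joined by the arc $v'v''$. Arcs that entered $v$ now enter $v'$, and arcs that left $v$ now leave $v''$. Replace $v$ by both copies in the sets of $\mathcal L$, and add $\{v',v''\}$ to $\mathcal L$.

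In both cases, the *region* of a row $R$ consists of the node $w_R$, or the nodes replacing it, together with the chains of the variables of $R$.

For a vector $x$ supported on $G$, the *defining equations* are $f_x(S)=1$ for all singletons $S$ and all $S\in\mathcal L$. In the Held-Karp case, where $f_x=\mathrm{in}_x$, we also include $\mathrm{out}_x(S)=1$ for these sets.

**Lemma 6.** *(i) Every $0/1$ solution $z$ of the system gives a Hamiltonian cycle of $G$ that enters each set of $\mathcal L$ once, and uses $e_j$ exactly when $z_j=1$.*

*(ii) Write $z_j=x(e_j)$. For each row $R$, the following identities are linear consequences of the defining equations for sets inside the region of $R$:*

- *the row equation $\sum_{j\in R}z_j=1$;*
- *if $R$ is a test, for each of $k(M-4)$ arcs assigned to $R$, an identity equating its value with one variable of $R$ or with the sum of two.*

*No arc is assigned to two tests.*

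*Proof.* (i) In the common part, go from $g_j$ to $g_{j+1}$ along
$$p_0,q_0,w_{R_1},p_1,q_1,\dots,w_{R_d},p_d,q_d\qquad\text{if }z_j=1,$$
and along $q_d,p_d,\dots,q_0,p_0$ if $z_j=0$. Return to $r$ through the padding. Each $w_R$ is visited exactly once, and the nodes of each pair are visited consecutively. This cycle extends directly to the paths and split nodes of Nguyen's case.

In the Held-Karp case, traverse the nodes of a test as follows.

- If $z_1=1$, descend from $w_M$ in steps of two to $w_1$ or $w_2$. Cross to the other of these two nodes, and ascend in steps of two to $w_{M-1}$.
- If $z_2=1$, use the reverse order.
- If $z_3=1$, use $w_1,w_2,\dots,w_M$.

Each of these paths visits every $S_i$ in one consecutive stretch.

(ii) Counting arcs gives
$$\sum_{v\in S}f_x(v)-f_x(S)=x(E(S)).$$
So the defining equations imply $x(E(S))=|S|-1$ for $S\in\mathcal L$.

*Chains in the Held-Karp case.* Put $a_i=x(p_iq_i)$, so that $x(q_ip_i)=1-a_i$. For $1\le i\le d$, the in-degree of $q_{i-1}$ and the out-degree of $p_i$ give
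$$1-a_{i-1}=x(p_iq_{i-1})=1-a_i.$$
Hence all $a_i$ are equal. The out-degree of $q_{i-1}$ and the in-degree of $p_i$ show that the arcs to and from row $R_i$ carry this common value. It is therefore $z_j$.

The row equation is now $\mathrm{in}_x(w_R)=1$, or $\mathrm{in}_x(S_M)=1$ for a test.

*Tests in the Held-Karp case.* Put $b_i=x(w_{i+2}w_i)$ for $i\le M-2$, and let $b_{M-1}=z_2$ and $b_M=z_1$. The equation $\mathrm{in}_x(S_i)=1$ reads
$$b_{i-1}+b_i+z_3=1\qquad(2\le i\le M).$$
Thus the $b_i$ alternate between $z_1$ and $z_2$. For $2\le i\le M-2$, the equations $\mathrm{out}_x(S_i)=1$ and $\mathrm{in}_x(w_{i+1})=1$ read
$$x(w_{i-1}w_{i+1})+x(w_iw_{i+1})+x(w_iw_{i+2})=1,$$
$$x(w_{i-1}w_{i+1})+x(w_iw_{i+1})+b_{i+1}=1.$$
Subtracting gives $x(w_iw_{i+2})=b_{i+1}$. For $3\le i\le M-2$ we then get
$$x(w_iw_{i+1})=1-b_i-b_{i+1}=z_3.$$
For these $i$, the three arcs leaving $w_i$ carry $b_{i-2}$, $b_{i+1}$ and $z_3$. These are $z_1,z_2,z_3$ in some order. Assign these $3(M-4)$ arcs to the test.

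*Nguyen's case.* The set $\{v',v''\}$ gives $x(v'v'')=1$. Then $f_x(v')=1$ gives $\mathrm{in}_x(v')=1$. Since $\lambda>0$, the equation $f_x(v'')=1$ gives $\mathrm{out}_x(v'')=1$. So after contracting the arcs $v'v''$, every node that was split has in-degree and out-degree 1. The remaining sets of $\mathcal L$ say that the two opposite arcs of each pair sum to 1.

At a node $u_i$ this gives $\mathrm{in}_x(u_i)+\mathrm{out}_x(u_i)=2$. Together with $f_x(u_i)=1$, it follows that $\mathrm{in}_x(u_i)=1$. Hence all forward arcs of the path carry one value $a_0$, and all backward arcs carry $1-a_0$.

The calculation for chains now applies unchanged and yields the row equations. On the path of a test, the forward arcs carry $z_1$ and the backward arcs carry $1-z_1=z_2+z_3$. Assign $2(M-4)$ of them to the test. □

*Proof of Lemma 1.* Put $\varepsilon'=\varepsilon/12$. Choose an integer $L$ with $3(2/3)^L\le\varepsilon'$, and let
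$$\gamma=\varepsilon'/(6L)^3.$$
Now fix $\Sigma$ and $D$. Constants in $O(\cdot)$ depend only on $\varepsilon,\Sigma,D$ and $\lambda$.

*The system.* We use three kinds of variables:

- $z_{i,a}$, for each variable $i$ of the constraint system and each $a\in\Sigma$;
- $z_{K,\alpha}$, for each scope $K$ and each $\alpha\in\Sigma^K$;
- $z_{K,h,\ell}$, for each scope $K$, each colouring $h:\Sigma^K\to\{1,2,3\}$ and each colour $\ell$.

The rows are

$$\sum_a z_{i,a}=1,\tag{5}$$
$$\sum_\alpha z_{K,\alpha}=1,\tag{6}$$
$$z_{i,a}+\sum_{\alpha:\,\alpha_i\ne a}z_{K,\alpha}=1\qquad(i\in K),\tag{7}$$
$$z_{K,h,\ell}+\sum_{\alpha:\,h(\alpha)\ne\ell}z_{K,\alpha}=1,\tag{8}$$
$$z_{K,h,1}+z_{K,h,2}+z_{K,h,3}=1.\tag{9}$$

The rows (9) are the tests. Let $\tau\ge m$ be their number; every scope has equally many. The system does not depend on the penalties. It has $O(m)$ rows, each of size $O(1)$, and each variable occurs $O(1)$ times.

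Without padding, $G$ has $n_0+\tau M$ nodes, where $n_0=O(m)$ does not depend on $M$. Choose $C$ so that $n_0+5\tau\le\varepsilon'Cm$. Let $M=\lfloor(n-n_0)/\tau\rfloor$, and pad to exactly $n$ nodes. Then

$$\tau(M-4)\ge(1-\varepsilon')n,\qquad 5\le M\le2C.\tag{10}$$

*The metric.* For $y\in\mathbb R^E$, write $z_j=y(e_j)$, and let $\bar E$ be the set of arcs not in $G$. Put $W=1+2\lambda$ and $B=Wn+|\mathcal L|=O(m)$. Define $c_\Phi$ by

$$c_\Phi\cdot y=\sum_{S\in\mathcal L}f_y(S)+W\,y(E)+y(\bar E)+\sum_{K,\alpha}\pi_K(\alpha)\,z_{K,\alpha}.$$

The coefficient of an arc $uv$ in $f_y(S)$ is the indicator that $uv$ enters $S$, plus $\lambda(\mathbf 1_S(v)-\mathbf 1_S(u))$. Both parts satisfy the triangle inequality. The last three terms together give every arc a coefficient in $[W,W+1]$, so they satisfy it too.

All costs are at least 1. This is clear if $\lambda=0$. In Nguyen's case each node lies in at most two sets of $\mathcal L$, so the first term contributes at least $-2\lambda$ to each arc. Hence $c_\Phi$ is a metric.

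An assignment $\sigma$ gives a $0/1$ solution of (5)–(9): set the variables $z_{i,\sigma_i}$, $z_{K,\sigma|_K}$ and $z_{K,h,h(\sigma|_K)}$ to 1 and all others to 0. Let $H_\sigma$ be its cycle from Lemma 6(i). This proves (a).

*A cheap solution nearly satisfies most rows.* For (b), let $\Phi$ have value at most $\gamma$, and let $y\in Q$ satisfy $c_\Phi\cdot y\le(1+\delta)^2B$. We show that $y$ has more than $(k-\varepsilon)n$ non-zero variables if $\delta$ is small enough.

Since $\sum_v f_y(v)=y(E)$, we have

$$c_\Phi\cdot y-B=\sum_{S\in\mathcal L}\big(f_y(S)-1\big)+W\sum_{v\in V}\big(f_y(v)-1\big)+y(\bar E)+\sum_{K,\alpha}\pi_K(\alpha)z_{K,\alpha}.\tag{11}$$

Every term is nonnegative; for the root this follows from $f_y(r)=f_y(V-r)\ge1$. The total is at most $3\delta B=O(\delta m)$.

The *rows of a scope $K$* are its rows (6)–(9) and the rows (5) for $i\in K$. Let $U_K$ be the union of their regions. Then $|U_K|=O(1)$, and each node lies in at most $D$ of the sets $U_K$.

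Let $\Delta_K$ be the sum of the following terms of (11): those for nodes and sets inside $U_K$, those for arcs of $\bar E$ with an end in $U_K$, and the penalty terms of $K$. Each term is counted at most $2D$ times, so
$$\sum_K\Delta_K=O(\delta m).$$

Let $x$ be the restriction of $y$ to $G$. It satisfies each defining equation inside $U_K$ up to an error $O(\Delta_K)$. For the out-degree equations in the Held-Karp case, this uses $\mathrm{out}_y(S)=\mathrm{in}_y(S)$.

For a row of $K$, the proof of Lemma 6(ii) obtains each identity from these equations by $O(1)$ additions and multiplications by constants. So each identity holds up to an error $O(\Delta_K)$.

Let $T=|\Sigma^K|$, which is the same for all scopes, and put $\theta=1/(13LT)$. Call $K$ *good* if all the identities for its rows hold up to error $\theta$, and
$$\sum_\alpha\pi_K(\alpha)z_{K,\alpha}\le\theta.$$
By Markov's inequality, we can choose the constant $\delta$ so small that all but $\varepsilon'm$ scopes are good.

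Call $\alpha\in\Sigma^K$ *heavy* if $z_{K,\alpha}\ge1/(4T)$. Call a good scope *narrow* if it has fewer than $L$ heavy assignments, and *wide* otherwise.

*Few scopes are narrow.* For each variable $i$, define the list
$$\Lambda_i=\{a\in\Sigma: z_{i,a}\ge1/(3L)\}.$$
Choose $\sigma_i$ uniformly from $\Lambda_i$, independently for all $i$, and arbitrarily if $\Lambda_i$ is empty.

Let $K$ be narrow. By (6), its heavy assignments have total weight at least $1-\theta-1/4\ge1/2$. So some $\alpha$ has $z_{K,\alpha}\ge1/(2L)$. This $\alpha$ has penalty zero, since otherwise its penalty term would be at least $1/(2L|\Sigma|)>\theta$.

For $i\in K$, subtracting (6) from (7) gives
$$z_{i,\alpha_i}\ge z_{K,\alpha}-2\theta\ge1/(3L),$$
so $\alpha_i\in\Lambda_i$. By (5), $|\Lambda_i|\le6L$. Hence $\sigma$ satisfies $K$ with probability at least $(6L)^{-3}$. Since $\Phi$ has value at most $\gamma$, at most $(6L)^3\gamma m=\varepsilon'm$ scopes are narrow.

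*Wide scopes create many non-zero variables.* Let $K$ be wide. The fraction of colourings $h$ that miss some colour on the heavy assignments is at most $3(2/3)^L\le\varepsilon'$. For any other $h$, subtracting (6) from (8) gives
$$z_{K,h,\ell}\ge\frac1{4T}-2\theta\qquad(\ell=1,2,3).$$
Each of the $k(M-4)$ arcs assigned to this test therefore has value at least $1/(4T)-3\theta>0$.

At least $(1-2\varepsilon')m$ scopes are wide, so this applies to at least $(1-3\varepsilon')\tau$ tests. By (10), the number of non-zero variables of $y$ is at least
$$k(1-3\varepsilon')(1-\varepsilon')\,n>k(1-4\varepsilon')\,n\ge(k-\varepsilon)n.$$
This proves (b). □
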